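# Interactive Compression of Correlated Classical-Quantum Sources, or: Haggling over the Price of Ignorance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the decoder knows the classical label of a quantum source, the one-way compression rate generically exceeds the conditional entropy by Khanian and Winter's "price of ignorance". This rate is a discontinuous function of the source. We ask what happens if the decoder may talk back, with entanglement free and qubits counted in both directions.

We prove that with unlimited interaction the whole rate region is Hölder continuous in the source with exponent $1/2$. The exponent is optimal, and no fixed number of messages gives continuity. Specifically, take an ensemble of pure states, two of which are neither orthogonal nor equal, and mix in a fraction $\eta$ of full-rank noise. The optimal total rate is $\Theta(\sqrt\eta)$. With $r$ messages it lies between constant multiples of $1/r+\sqrt\eta$ and $1/r+\sqrt{\eta\log(1/\eta)}$. Lossless compression of memoryless sources therefore has an infinite hierarchy in the number of messages, already for qubits with a binary label.

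This is a quantum effect. For commuting states two messages achieve the entire region, which we describe by a single-letter formula with an unbounded auxiliary system. The same formula gives the two-message region of every full-rank source.

## I. Source and compression model

Lossless compression of a memoryless source is ordinarily a one-way affair. Feedback does not lower the Slepian–Wolf rate [1], nor the forward rate of quantum state redistribution [2, 3]. Classically, interaction does help once distortion is allowed [4].

Classical-quantum sources leave more room. Suppose Bob must transmit a state $\rho_x$, together with its entanglement with a reference, to a decoder Debbie who knows $x$. If Bob also knew $x$, the rate would be $S(B|X)$. Khanian and Winter [5] proved that if he does not, and some $\rho_x$ has full rank, the best one-way rate is $\frac12(S(B)+S(B|X))$. They call the excess $\frac12I(X:B)$ the price of ignorance.

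This price jumps. If all $\rho_x$ are pure, Debbie can prepare them herself and the rate is zero. An arbitrarily small amount of noise raises it to about $\frac12S(B)$. Does the jump belong to the source, or to the rule that the informed party stays silent? We show that it survives every fixed number of messages and disappears with unlimited interaction.

The closest earlier results concern the quantum information complexity [6] of the AND function on classical inputs. With $r$ messages, and a prior giving no weight to the input $(1,1)$, this is $\Theta(1/r)$. Braverman *et al.* [7] proved this up to logarithms, improving on [8], and Yao and Zhou [9] obtained the exact order. A lower bound $\widetilde\Omega(\sqrt\epsilon)$ for weight $\epsilon$ on $(1,1)$ is noted in [7, Remark 2.3]. Our rates have the same shape, but our lower bounds rest on non-orthogonal inputs and are proved directly. Our protocols use known search techniques, credited where they appear.

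**Notation.** All systems are finite dimensional, logarithms are binary, $h$ is the binary entropy, and $\phi=|\phi\rangle\langle\phi|$. Quoted facts are collected in Appendix A.

A *source* is a state
$$\omega^{XB}=\sum_xp(x)|x\rangle\langle x|\otimes\rho_x,\qquad |B|\ge2 .$$
We fix purifications $\psi_x^{BR}$ of the $\rho_x$; their choice is immaterial. The source has *full rank* if all $p(x)>0$ and all $\rho_x>0$. It is *commuting* if the $\rho_x$ commute.

**Interactive model.** Debbie holds $x^n$, and Bob holds the part $B^n$ of $\psi_{x^n}$. They share an arbitrary pure entangled state, independent of the source. In a *protocol* they exchange quantum messages $C_1,C_2,\dots$ of predetermined dimensions. Between messages they apply local isometries, Debbie's being controlled by $x^n$.

A *code* is a protocol in which Debbie outputs a system $\hat B^n$. If $\xi_{x^n}$ is the final state, the error is
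$$\epsilon=1-\sum_{x^n}p(x^n)\langle\psi_{x^n}|\xi_{x^n}^{\hat B^nR^n}|\psi_{x^n}\rangle .$$
The rates $Q_\to$ and $Q_\gets$ are the numbers of qubits per copy sent by Bob and by Debbie, respectively.

Let $\mathcal R_r(\omega)$ be the closed set of pairs $(Q_\to,Q_\gets)$ achievable with vanishing error and at most $r$ messages. For $r=\infty$ the number of messages is unrestricted and may grow with $n$. The optimal total rate is
$$Q_r^*(\omega)=\min\{Q_\to+Q_\gets:(Q_\to,Q_\gets)\in\mathcal R_r(\omega)\}.$$
The problem of [5, Sec. II] is the case $r=1$.

**Information cost.** Consider a protocol of block length one. While $C_t$ is in transit, let $W_t$ and $V_t$ be the remaining systems of Bob and Debbie, not counting $X$. Given $x$, the state of $W_tC_tV_tR$ is pure, so
$$J_t(\omega):=I(C_t:XR|W_t)=S(C_t|W_t)+S(C_t|V_tX).\tag{1}$$
Let $J_\to$ and $J_\gets$ be the sums of $\frac12J_t$ over Bob's and Debbie's messages, respectively. The following lemma adapts Touchette's results [6] to our task. It is proved in Appendix B.

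**Lemma 1.**

1. We have $0\le J_t\le2S(C_t)$. If $\omega=(1-q)\omega'+q\omega''$, then
$$0\le J_t(\omega)-(1-q)J_t(\omega')-qJ_t(\omega'')\le2h(q).$$
In particular, $\omega\ge q\omega'$ implies $J_t(\omega')\le J_t(\omega)/q$.
2. With the same number of messages, $n$ parallel runs of the protocol can be simulated at rates tending to $(J_\to,J_\gets)$. The error vanishes in trace distance on all output registers together with $X^nR^n$.
3. Any code with rates $(Q_\to,Q_\gets)$ and error $\epsilon$ yields a code of block length one with the same message directions, error at most $\epsilon$, $J_\to\le Q_\to$ and $J_\gets\le Q_\gets$.

In Sec. II we prove a general converse and determine the region for commuting sources, and for full-rank sources with two messages. Sec. III contains the continuity theorem. Sec. IV shows, through nearly pure sources, that this theorem is sharp. Sec. V lists what remains open.

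## II. Quantum data compression with feedback

### A. Converse bound

An *auxiliary system* $U$ is a family of states $\tau_x^U$ of any finite dimension. An *extension* $K$ is a family of states $\rho_x^{BK}$ with marginals $\rho_x$. Entropies involving them refer to the state $\sum_xp(x)|x\rangle\langle x|\otimes\rho_x^{BK}\otimes\tau_x^U$. Put
$$D(U,K)=I(X:U|K)-I(X:B|K).$$

**Theorem 2.** Let $(Q_\to,Q_\gets)\in\mathcal R_\infty(\omega)$ and $\delta>0$. There is an auxiliary system $U$ such that, for every extension $K$,
$$\begin{aligned}
2Q_\gets&\ge D(U,K)-\delta,\\
2Q_\to&\ge-D(U,K)-\delta,\\
2Q_\to&\ge S(B)+S(B|X)-I(X:U)+D(U,K)-\delta .
\end{aligned}$$

*Proof.* By Lemma 1 we may consider codes of block length one with error $\epsilon\to0$. Below, $o(1)$ vanishes with $\epsilon$ at a speed depending only on $\omega$.

Let $W$ be everything Bob holds at the end, and let $\epsilon_x$ be the error given $x$. The final pure state $\xi_x$ has squared overlap $1-\epsilon_x$ with $\psi_x\otimes\nu_x$, where $|\nu_x\rangle\propto\langle\psi_x|\xi_x\rangle$. Define $U$ by $\tau_x=\nu_x^W$. Then
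$$\sum_xp(x)\,\tfrac12\big\|\xi_x^{WR}-\tau_x\otimes\psi_x^R\big\|_1\le\sqrt\epsilon.\tag{2}$$

We follow the information held by Bob, as in [10]. His mutual information with $XR$ starts at $S(B)+S(B|X)$ and is unchanged by local operations. It falls by $J_t$ when he sends $C_t$, and rises by $J_t$ when he receives $C_t$. By (2) and the Alicki–Fannes inequality, it ends at $I(X:U)+o(1)$. Hence
$$2J_\to=S(B)+S(B|X)-I(X:U)+2J_\gets+o(1).\tag{3}$$

Every extension $K$ is obtained from $R$ by a channel controlled by $x$. Bob's mutual information with $X$, conditioned on $K$, starts at $I(X:B|K)$. It ends at $I(X:U|K)+o(1)$, uniformly in $K$. It falls when he sends and rises when he receives, by
$$I(C_t:X|W_tK)\le I(C_t:XK|W_t)\le J_t .$$
Thus $-2J_\to\le D(U,K)+o(1)\le2J_\gets$. Together with (3), this gives all three inequalities. ∎

Trivial $K$ gives $Q_\to\ge S(B|X)$. Another choice will be useful. If $\omega\ge q\omega'$ for a source $\omega'$, let $K$ be classical, equal to a symbol $*$ on the component $q\omega'$ and equal to $x$ on the remainder. Then
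$$D(U,K)=q\big(I(X:U)_{\omega'}-I(X:B)_{\omega'}\big).\tag{4}$$

**Remark 3.** For a full-rank source, $\rho_x\ge\lambda\mathbb 1/|B|$ for some $\lambda>0$ and all $x$. Taking $\omega'=\omega^X\otimes\mathbb 1/|B|$ in (4) gives $D(U,K)=\lambda I(X:U)$, and so
$$Q_\to+(\lambda^{-1}-1)Q_\gets\ge\tfrac12\big(S(B)+S(B|X)\big).$$
Thus feedback of zero rate leaves the price intact, however many messages are used.

### B. Optimal rates for two messages and for commuting sources

Let $\mathcal A(\omega)$ be the closure of the set of pairs that satisfy, for some auxiliary system $U$,
$$Q_\gets\ge\tfrac12I(X:U|B),\qquad Q_\to\ge\tfrac12\big(S(B|U)+S(B|X)\big).$$
Here Bob saves $\frac12I(U:B)$ qubits at a cost to Debbie of $\frac12I(X:U|B)$. This is the trade-off of common randomness distillation [11], with a quantum auxiliary system.

**Theorem 4.** Every source satisfies $\mathcal A\subseteq\mathcal R_2$. For a full-rank source, $\mathcal R_2=\mathcal A$. For a commuting source, $\mathcal R_\infty=\mathcal R_2=\mathcal A$.

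*Proof.* For achievability, Debbie prepares a purification of $\tau_x$ and sends $U$. Bob keeps $U$ and sends $B$. The costs are $J_1=I(X:U|B)$ and $J_2=S(B|U)+S(B|X)$, and Lemma 1 applies.

For the converses, note that $I(X:U)-I(X:U|B)=I(U:B)$. By (3), it therefore suffices to prove
$$2J_\gets\ge I(X:U|B)-o(1).\tag{5}$$

If the source is commuting, let $K$ be a copy of $B$ in a common eigenbasis. Then $D(U,K)=I(X:U|B)$, and (5) was shown in the proof of Theorem 2.

Now let the source have full rank, and consider two messages. We may assume that Debbie speaks first. Let $M$ consist of her message and Bob's share of the entanglement. Given $x$, it is in a state $\sigma_x$ uncorrelated with $BR$. Bob's share is initially independent of $XBR$, so $2J_\gets=I(X:M|B)$.

Bob produces $W$ by a channel $\mathcal T:MB\to W$. With $\lambda$ as in Remark 3, an effect on $R$ steers $\psi_x$ to $\lambda\mathbb 1/|B|$. Applying this effect in (2) gives
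$$\sum_xp(x)\,\tfrac12\big\|\mathcal T(\sigma_x\otimes\mathbb 1/|B|)-\tau_x\big\|_1\le\sqrt\epsilon/\lambda .$$
So $U$ can be approximately produced from $M$ alone. Data processing and the Alicki–Fannes inequality give (5). ∎

The resulting price is, within a factor of two, the information in a second copy of the signal.

**Corollary 5.** Let $B'$ be the auxiliary system with $\tau_x=\rho_x$. For a full-rank or commuting source,
$$\tfrac12I(X:B'|B)\le Q_2^*-S(B|X)\le I(X:B'|B).$$

*Proof.* By Theorem 4, the middle term equals $\frac12\inf_U[I(X:U|B)+I(X:B|U)]$. The choice $U=B'$ gives the upper bound. For the lower bound,
$$I(X:B'|B)\le I(X:U|B)+I(X:B'|UB)\le I(X:U|B)+I(X:B'|U),$$
and the last term equals $I(X:B|U)$. ∎

## III. Continuity of the rate region

To compress a source close to $\omega$, we convert it reversibly into $\omega$. Debbie knows which small part of Bob's state has to be removed, and interaction lets them isolate that part cheaply.

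### A. Remote reflections

Given a control qubit $T$, Bob *dispatches* a system $A$ by applying the isometry
$$|v\rangle^A|0\rangle^T\mapsto|v\rangle^A|0\rangle^T|\bot\rangle^C,\qquad|v\rangle^A|1\rangle^T\mapsto|0\rangle^A|1\rangle^T|v\rangle^C$$
and sending $C=\mathbb C|\bot\rangle\oplus A$. If Debbie preserves the two summands and returns $C$, he can undo the dispatch.

**Lemma 6.** Consider a source $\alpha=\sum_yq(y)|y\rangle\langle y|\otimes\alpha_y^A$ and projectors $\Pi_y$ with $\sum_yq(y)\operatorname{Tr}\alpha_y\Pi_y\le\epsilon\le\frac12$. The unitary $\bigotimes_i(\mathbb 1-2\Pi_{y_i})$ can be applied to Bob's systems $A^n$, with vanishing error on $Y^nA^nR^n$,

1. with $2m$ messages, for any $m\ge1$, at total rate $O\big((1/m+m\,h(\epsilon))\log|A|\big)$;
2. with unlimited interaction, at total rate $O(\sqrt\epsilon\log|A|)$.

The implied constants are universal.

*Proof.* Part 2 is a distributed search, given in Appendix C. Part 1 uses the idea of interaction-free measurement [12], as does the AND protocol in [7, Sec. 8].

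Let $\theta=\pi/(2m)$. Bob prepares $T$ in the state $|u\rangle=\cos\theta|0\rangle+\sin\theta|1\rangle$. The following step is repeated $m$ times. Bob dispatches $A$. Debbie applies $1\oplus(\mathbb 1-2\Pi_y)$ and returns $C$. Bob undoes the dispatch and applies $2u-\mathbb 1$ to $T$.

On the kernel of $\Pi_y$, a step fixes $|u\rangle$. On the range of $\Pi_y$, it rotates $T$ by $2\theta$, so $m$ steps give $-|u\rangle$. The reflection is thus implemented exactly.

To bound the cost, pinch $\alpha$ with respect to $\Pi_y$. The result dominates $\alpha/2$. It has the form $(1-e)\alpha^{(0)}+e\alpha^{(1)}$, where $e\le\epsilon$ and $\alpha^{(0)}$ is supported on the kernels.

On input $\alpha^{(0)}$, during every message Bob's remaining systems hold $A$ with a flagged erasure of probability $\sin^2\theta$. Hence
$$J_t(\alpha^{(0)})=\sin^2\theta\;I(A:YR)\le2\theta^2\log|A| .$$
Part 1 of Lemma 1 gives
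$$J_t(\alpha)\le2\big[2\theta^2\log|A|+2\epsilon\log(|A|+1)+2h(\epsilon)\big].$$
Sum over the $2m$ messages, and apply part 2 of Lemma 1. ∎

We also need the Datta–Renner lemma with a positive filter, as in [13].

**Lemma 7.** For any states $\rho,\rho'$ there is an operator $0\le G\le\mathbb 1$ with $G\rho'G\le\rho$ and $\operatorname{Tr}\rho'(\mathbb 1-G)\le\frac12\|\rho-\rho'\|_1$.

*Proof.* Let $\sigma=\rho+(\rho'-\rho)_+$, which dominates both states. On its support put
$$G=\sigma^{-1/2}\big(\sigma^{1/2}\rho\,\sigma^{1/2}\big)^{1/2}\sigma^{-1/2}.$$
Then $G\rho'G\le G\sigma G=\rho$. Operator monotonicity of the square root gives $G\le\mathbb 1$, and also $\operatorname{Tr}G\sigma=\operatorname{Tr}(\rho^{1/2}\sigma\rho^{1/2})^{1/2}\ge1$. Therefore
$$\operatorname{Tr}\rho'(\mathbb 1-G)\le\operatorname{Tr}\sigma(\mathbb 1-G)\le\operatorname{Tr}\sigma-1=\tfrac12\|\rho-\rho'\|_1.\qquad∎$$

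### B. Achievable rates

**Theorem 8.** There is a universal constant $c$ with the following property. Let $\omega,\omega'$ be sources on the same systems with $\frac12\|\omega-\omega'\|_1\le\epsilon\le\frac12$. Let $(Q_\to,Q_\gets)\in\mathcal R_r(\omega)$, where $0\le r\le\infty$. Then $(Q_\to+\delta,Q_\gets+\delta)$ belongs to

1. $\mathcal R_{r+2m+3}(\omega')$, for any $m\ge1$ and $\delta=c\,(1/m+m\,h(\epsilon))\log|B|$;
2. $\mathcal R_\infty(\omega')$, for $\delta=c\sqrt\epsilon\log|B|$.

In particular, $|Q^*_\infty(\omega)-Q^*_\infty(\omega')|\le2c\sqrt\epsilon\log|B|$.

*Proof.* If $\epsilon>1/12$, Bob can send $B$ uncompressed, so assume $\epsilon\le1/12$. The actual source is $\omega'$, with data $p'$ and $\rho'_{x'}$.

For each label $x'$, Debbie samples a label $x$ from a maximal coupling of $p'$ and $p$. Put $y=(x',x)$ and $\epsilon_y=\frac12\|\rho'_{x'}-\rho_x\|_1$. We have $\Pr[x\ne x']\le\epsilon$, and the triangle inequality gives
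$$\sum_x\min\{p(x),p'(x)\}\,\tfrac12\|\rho'_x-\rho_x\|_1\le2\epsilon .$$
Hence $\mathbb E\,\epsilon_y\le3\epsilon$. Let $G_y$ be given by Lemma 7 for $\rho=\rho_x$ and $\rho'=\rho'_{x'}$.

*Step 1: filtering.* Bob adjoins a qubit $F$ in the state $|0\rangle$. Write the following reflection on $BF$ in blocks with respect to $F$:
$$\mathbb 1-2\Pi_y=\begin{pmatrix}G_y&\sqrt{\mathbb 1-G_y^2}\\ \sqrt{\mathbb 1-G_y^2}&-G_y\end{pmatrix}.$$
The weight of $\Pi_y$ in Bob's state is $\frac12\operatorname{Tr}\rho'_{x'}(\mathbb 1-G_y)\le\epsilon_y/2$. The parties apply this reflection using Lemma 6.

Afterwards, the branch $F=0$ carries the operator $G_y\rho'_{x'}G_y\le\rho_x$. The branch $F=1$ has probability $f_y=\operatorname{Tr}\rho'_{x'}(\mathbb 1-G_y^2)\le2\epsilon_y$. We can thus write
$$\rho_x=G_y\rho'_{x'}G_y+f_y\zeta_y$$
for some state $\zeta_y$.

*Step 2: refilling.* Bob dispatches $B$, with control $F$. If the message is not $\bot$, Debbie coherently swaps its content with one half of a purification of $\zeta_y$. She returns the message. Bob undoes the dispatch and sends her $F$.

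Each of these three messages has entropy at most $h(f)+f\log|B|$, where $f=\mathbb Ef_y\le6\epsilon$. By Lemma 1, they can be compressed to total rate $O(h(\epsilon)\log|B|)$. This fits within both bounds, since $h(\epsilon)\le2\sqrt\epsilon$.

*Step 3: coding.* Performed exactly, Steps 1 and 2 apply an isometry $E_y:B\to BD$ to each copy, where Debbie holds $D$. Given $y$, Bob's system is now in the state $\rho_x$, purified by $RD$.

The parties run a code for $\omega$ with the labels $x^n$. It transfers $B^n$ while preserving this purification. Debbie then holds $\hat B^nD^n$ and inverts $\bigotimes_iE_{y_i}$. The errors of the three steps add in trace distance, and all of them vanish as $n\to\infty$. ∎

## IV. Optimal rates for nearly pure sources

Fix a strictly positive distribution $p$, pure states $b_x$ and full-rank states $\pi_x$. Let $\omega_\eta$ be the source with
$$\rho_x=(1-\eta)b_x+\eta\,\pi_x .$$
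The source $\omega_0$ needs no communication.

**Theorem 9.** There are constants $c_1,c_2>0$, depending only on $p$, $(b_x)$ and $(\pi_x)$, such that the following hold for all $0<\eta\le\frac12$ and all finite $r\ge1$.

1. If $0<|\langle b_x|b_{x'}\rangle|<1$ for some pair $x,x'$, then
$$c_1\sqrt\eta\le Q^*_\infty(\omega_\eta)\le c_2\sqrt\eta$$
and
$$c_1\Big(\frac1r+\sqrt\eta\Big)\le Q^*_r(\omega_\eta)\le c_2\Big(\frac1r+\sqrt{h(\eta)}\Big).$$
2. Otherwise, $c_1h(\eta)\le Q_\infty^*(\omega_\eta)\le Q_2^*(\omega_\eta)\le c_2h(\eta)$.

So the exponent in Theorem 8 cannot be improved, and $Q^*_r$ is discontinuous for every finite $r$. Moreover, in case 1 and for sufficiently small $\eta$, multiplying $r$ by a large factor divides the optimal rate by a comparable factor.

*Proof.* Let $\kappa\le\frac12$ be the least eigenvalue among all the $\pi_x$. The largest eigenvalue of $\rho_x$ lies in $[1-\eta,1-\kappa\eta]$, so
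$$Q^*_\infty(\omega_\eta)\ge S(B|X)\ge h(\kappa\eta)\ge\kappa\,h(\eta).\tag{6}$$
In case 2, both $S(B|X)$ and $I(X:B'|B)$ vanish at $\eta=0$. By the Alicki–Fannes inequality both are $O(h(\eta))$, and Corollary 5 completes this case.

In case 1, the upper bounds follow from Theorem 8 with $\omega=\omega_0$. For $r\ge5$ take $m=\min\{\lfloor(r-3)/2\rfloor,\lceil h(\eta)^{-1/2}\rceil\}$, and for $r\le4$ send $B$ uncompressed.

For the lower bounds, label the distinguished pair $0,1$ and put $\gamma=\min\{p(0),p(1)\}$. Choose phases and orthonormal vectors $e_0,e_1$ so that, with $|\theta\rangle=\cos\theta|e_0\rangle+\sin\theta|e_1\rangle$,
$$|b_0\rangle=|a\rangle,\qquad|b_1\rangle=|{-a}\rangle,\qquad0<a<\pi/4 .$$
Let $\beta_\theta$ be the source with equiprobable labels $0,1$ and states $|\theta\rangle,|{-\theta}\rangle$. It has $I(X:B)=h(\sin^2\theta)$.

*The bound $\Omega(\sqrt\eta)$.* Noise of weight $\eta$ can hide a rotation of order $\sqrt\eta$. Define $\varphi\in(0,\pi/2)$ by $\sin^2\varphi=\kappa\eta$. The equal mixture of $|\theta+\varphi\rangle$ and $|\theta-\varphi\rangle$ has weight $\cos^2\varphi$ on $|\theta\rangle$ and weight $\sin^2\varphi$ on $|\theta+\pi/2\rangle$. Consequently,
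$$\omega_\eta\ge\frac\gamma2\big(\beta_{a+\varphi}+\beta_{a-\varphi}\big).$$

Take $U$ from Theorem 2. The information $u=I(X:U)$ is the same for $\beta_{a+\varphi}$ and $\beta_{a-\varphi}$, because they have the same label distribution. The first two inequalities of that theorem, with (4), give
$$2Q_\gets\ge\frac\gamma2\big(u-h(\sin^2(a-\varphi))\big)-\delta,\qquad2Q_\to\ge\frac\gamma2\big(h(\sin^2(a+\varphi))-u\big)-\delta .$$
Adding them and letting $\delta\to0$, we obtain
$$Q^*_\infty(\omega_\eta)\ge\frac\gamma4\Big[h\big(\sin^2(a+\varphi)\big)-h\big(\sin^2(a-\varphi)\big)\Big].$$
The derivative of $h(\sin^2\theta)$ at $a$ is positive, so this is $\Omega(\sqrt\eta)$ for small $\eta$. Inequality (6) covers the remaining values of $\eta$.

*The bound $\Omega(1/r)$.* Fix $\eta$. By Lemma 1, it suffices to bound $Q:=J_\to+J_\gets$ for $r$-message codes of block length one with error $\epsilon\to0$. Since $\omega_\eta\ge\gamma\beta_a$,
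$$\sum_{t\le r}J_t(\beta_a)\le2Q/\gamma.\tag{7}$$

Such a code works on every input. Indeed, for $x\in\{0,1\}$ and a unit vector $v\in B$, some effect $E$ on $R$ steers $\psi_x$ to $\kappa\eta\,v$. The operator $(\mathbb 1-v)\otimes E$ annihilates $\psi_x$, so it is at most $\mathbb 1-\psi_x$. Thus on input $(x,v)$, the output passes the test for $v$ with probability at least $1-\epsilon'$, where $\epsilon'=\epsilon/(\gamma\kappa\eta)$.

Append one more message. Debbie coherently tests her output for $b_x$, writes the result into two qubits, and sends one of them to Bob. For small $\epsilon$, this costs $J_{r+1}(\beta_a)\le2h(\epsilon')$.

Include all ancillas in the shared state, so that the local operations are unitaries on a fixed total space. At any stage, let $L_xv$ be the global state vector on input $(x,v)$. Mix the state $L_xb_x$ with the maximally mixed state, giving the latter weight $s>0$. Let $\sigma_x$ be Debbie's marginal of this mixture, and let $\tau$ be Bob's marginal averaged over $x\in\{0,1\}$. Define
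$$\Delta_x=\tau^{-1}\otimes\sigma_x,\qquad g(z)=\log\frac{z+1}{z+2},\qquad P=\big\langle L_0b_0^\perp\big|\,g(\Delta_0)\,\big|L_0b_0\big\rangle,$$
where $|b_0^\perp\rangle=|a+\pi/2\rangle$. Local unitaries leave $P$ unchanged. We compute its initial value, its final value and its change under a message.

Initially, let $\sum_k\sqrt{\lambda_k}|kk\rangle$ be the Schmidt decomposition of the shared state. Each $|e_j\rangle|kk\rangle$ with $\lambda_k>0$ is an eigenvector of $\Delta_0$. As $s\to0$, its eigenvalue tends to $1/\cos^2a$ for $j=0$ and to $1/\sin^2a$ for $j=1$. Hence $P$ tends to
$$c_a=\sin a\cos a\,\big[g(1/\sin^2a)-g(1/\cos^2a)\big]>0 .$$

At the end, $\sigma_0$ commutes with Debbie's record of the test, because Bob holds a copy. So does $g(\Delta_0)$, which has norm at most one. Up to components of norm $\sqrt{\epsilon'}$, the vector $L_0b_0$ has the record "pass" and $L_0b_0^\perp$ has the record "fail". Thus $|P|\le2\sqrt{\epsilon'}$.

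Now consider a message $C=C_t$. Its transmission changes $\Delta_x$ from one of the operators
$$\Delta_x^-=(\tau^W)^{-1}\otimes\sigma_x^{CV},\qquad\Delta_x^+=(\tau^{WC})^{-1}\otimes\sigma_x^V$$
to the other. The inequality of Lin, Kim and Hsieh [14] says that $\Delta_x^-\le\Delta_x^+$. Both $g$ and $\log-g$ are operator monotone, and $-1\le g\le0$. Therefore $N=g(\Delta_0^+)-g(\Delta_0^-)$ satisfies
$$0\le N\le\mathbb 1,\qquad N\le\log\Delta_0^+-\log\Delta_0^- .$$
By (1), as $s\to0$,
$$\frac12\sum_{x=0,1}\big\langle L_xb_x\big|\log\Delta_x^+-\log\Delta_x^-\big|L_xb_x\big\rangle\longrightarrow J_t(\beta_a),$$
and both summands are nonnegative. The change in $P$ has modulus at most
$$\|NL_0b_0\|\le\langle L_0b_0|N|L_0b_0\rangle^{1/2},$$
which in the limit is at most $\sqrt{2J_t(\beta_a)}$.

Summing over the messages and using (7) with the Cauchy–Schwarz inequality, we find
$$c_a\le2\sqrt{\epsilon'}+\sum_{t=1}^{r+1}\sqrt{2J_t(\beta_a)}\le2\sqrt{\epsilon'}+2\sqrt{h(\epsilon')}+\sqrt{4rQ/\gamma}.$$
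Letting $\epsilon\to0$ yields $Q_r^*(\omega_\eta)\ge\gamma c_a^2/(4r)$. Together with $Q_r^*\ge Q_\infty^*$, this completes the proof. ∎

**Remark 10.** The gain from interaction does not depend on shared entanglement. In part 1 of Lemma 6, each message differs from $\bot$ with probability at most $\theta^2+\epsilon$. One can therefore use Schumacher compression in place of Lemma 1, both there and in Step 2 of Theorem 8. With $m=\lceil\eta^{-1/2}\rceil$, this gives an unassisted code for $\omega_\eta$ of total rate $O(\sqrt\eta\log(1/\eta))$.

## V. Discussion and open problems

Near an ensemble of pure states containing a distinct non-orthogonal pair, the rate has three scales. An informed encoder pays $\Theta(\eta\log(1/\eta))$. An ignorant encoder with unlimited interaction pays $\Theta(\sqrt\eta)$. With a fixed number $r$ of messages, the rate stays of order $1/r$ as $\eta\to0$. The square root reflects the curvature of the quantum state space: a slightly mixed state is an average of pure states that are much farther from it than the noise level.

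Several questions remain open. We have not determined the exact region for non-commuting sources beyond two messages, and we have no bound on the dimension of $U$ in Theorem 4. The two bounds on $Q_r^*$ in Theorem 9 match when $r\le h(\eta)^{-1/2}$. For larger finite $r$ they differ by a factor of at most $O(\sqrt{\log(1/\eta)})$.

In our hierarchy, the noise level depends on the number of messages. Is there a single source for which no finite number of messages is optimal? Does every non-commuting full-rank source benefit from more than two? Finally, is the logarithm in Remark 10 necessary without entanglement?

## Appendix A: Miscellaneous facts

**State redistribution [2].** Let a pure state on $WCVR'$ be given, with $WC$ at the sender and $V$ at the receiver. With free entanglement, $n$ copies of $C$ can be transferred by one message of $\frac n2I(C:R'|V)+o(n)$ qubits, with vanishing error on the global state. Here $I(C:R'|V)=I(C:R'|W)$.

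**Alicki–Fannes inequality [15].** If $\frac12\|\rho^{AB}-\sigma^{AB}\|_1\le\epsilon\le1$, then
$$|S(A|B)_\rho-S(A|B)_\sigma|\le2\epsilon\log|A|+(1+\epsilon)\,h\big(\tfrac{\epsilon}{1+\epsilon}\big).$$

**Steering.** If $\psi^{BR}$ purifies $\rho$ and $0\le\alpha\le\rho$, there is an effect $0\le E\le\mathbb 1$ on $R$ with $\operatorname{Tr}_R\psi(\mathbb 1\otimes E)=\alpha$.

**Operator weak monotonicity [14, Lemma 1].** For any positive definite states $\tau^{WC}$ and $\sigma^{CV}$,
$$(\tau^W)^{-1}\otimes\sigma^{CV}\le(\tau^{WC})^{-1}\otimes\sigma^V .$$

**The function $g$.** The formula $\ln z=\int_0^\infty\big(\frac1{1+w}-\frac1{z+w}\big)dw$ has an operator monotone integrand. Up to an additive constant, $g\ln2$ is the part of this integral over $[1,2]$. Hence $g$ and $\log-g$ are operator monotone.

## Appendix B: Proof of Lemma 1

The bounds $0\le J_t\le2S(C_t)$ hold for any conditional mutual information. The states of $C_tW_t$ and $C_tV_tX$ depend linearly on $\omega^{XB}$. Conditional entropy is concave, and on a binary mixture it exceeds the average by at most $h(q)$. Part 1 now follows from (1).

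For part 2, purify the source as
$$|\Omega\rangle=\sum_x\sqrt{p(x)}\,|x\rangle^X|x\rangle^{X'}|\psi_x\rangle^{BR},$$
with $X$ held by Debbie. Transmit each message by state redistribution, with reference $X'R$. The rate is $\frac12I(C_t:X'R|W_t)=\frac12J_t$. The number of messages is fixed, so the total error vanishes.

For part 3, the parties share a uniformly random position $i$, realized by a maximally entangled state. For each $j\ne i$ they also share a copy of $\Omega$. Debbie holds $X_j$ and Bob holds $B_j$. The registers $X'_jR_j$ go to Bob if $j<i$, and to Debbie if $j>i$.

They insert their input at position $i$, run the given code, and output $\hat B_i$. The error is at most $\epsilon$. By the chain rule, in the state of the given code,
$$J_t=\frac1n\sum_iI(C_t:X_iR_i|W_tX^{<i}R^{<i})=\frac1nI(C_t:X^nR^n|W_t)\le\frac2n\log|C_t|.\qquad∎$$

## Appendix C: Proof of Lemma 6, part 2

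Distributed Grover search goes back to [16], and its logarithmic overhead was removed in [17]. We follow the approach of Chakraborty *et al.* [18], using the reflection of Harrow and Leung [19] and recursive amplification as in [20]. We give the details because our input is quantum and must be left intact.

Assume $\epsilon>0$. Given $y^n$, the projectors $\Pi_{y_i}$ act on different systems. Their joint eigenspaces are labelled by sets $S\subseteq\{1,\dots,n\}$. If measured, $S$ would have size at most $k=\lceil2\epsilon n\rceil\le n$ with probability tending to one, on average over $y^n$.

**Queries.** Suppose both parties hold the same index $i$, possibly in superposition. Bob swaps $A_i$ into a message, Debbie acts on it, and he swaps it back. At a cost of $2\log|A|$ qubits, she can thus apply a sign if $i\in S$, or coherently record whether $i\in S$. On each joint eigenspace, such a query acts trivially on $A^n$.

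It suffices to let Debbie learn any $S$ with $|S|\le k$, with probability $1-o(1)$, accessing $A^n$ only through queries. The parties then run that procedure coherently, Debbie applies the sign $(-1)^{|S|}$, and they run it backwards. This doubles the communication and implements the required unitary with vanishing error.

**Approximate reflection.** Let $\Phi$ be any bipartite pure state. Take as ancillas $M-1$ copies of $\Phi$ and a uniform superposition $|u\rangle$ over $\mathbb Z_M$, held by Debbie. Controlled on this register, which travels to Bob and back, the parties cyclically shift the $M$ systems consisting of the input and the copies. Debbie applies $2u-\mathbb 1$, and they undo the shift. The cost is $4\log M$ qubits.

The input $\Phi$ is fixed exactly. For an input $w\perp\Phi$, the $M$ shifted vectors are orthogonal, so the component along $u$ has norm $\|w\|/\sqrt M$. Hence $w$ is mapped to $-w$, with the ancillas restored, up to an error of norm $2\|w\|/\sqrt M$.

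**Finding one index.** Call an index *marked* if it lies in $S$ and Debbie has not yet found it. Let $\ell$ be the number of marked indices, and let $O$ flip their signs, at the cost of one query.

Put $|\Phi_0\rangle=n^{-1/2}\sum_i|ii\rangle$ and $H_0=\mathbb 1$. Let $Z_j$ be the approximate reflection about $\Phi_j$ with $M=4^{j+5}$. Let $\Phi_{j+1}$ be $\Phi_j$ together with the ancillas of $Z_j$, and define
$$H_{j+1}=H_jZ_jH_j^\dagger OH_j .$$
Whenever a query is made, the two indices in each pair agree, since the shifts only permute pairs. The communication $T_j$ needed for $H_j$ satisfies $T_{j+1}=3T_j+2\log|A|+8(j+5)$. Hence $T_j=O(3^j\log|A|)$.

Let $a_j$ be the norm of the marked component of $H_j|\Phi_j\rangle$, so that $a_0=\sqrt{\ell/n}$. An exact reflection would give $a_{j+1}=|3a_j-4a_j^3|$. The component of $H_j^\dagger OH_j|\Phi_j\rangle$ orthogonal to $\Phi_j$ has norm at most $2a_j$. Therefore
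$$\big|a_{j+1}-|3a_j-4a_j^3|\big|\le2^{-j-3}a_j .$$
It follows first that $a_j\le e^{1/12}3^ja_0\le1.1\cdot3^ja_0$. Next, if $3^Ja_0\le1$, then
$$\frac{a_J}{3^Ja_0}\ge1-\sum_{j<J}\Big(\frac43a_j^2+\frac{2^{-j-3}}3\Big)\ge1-\frac43\cdot\frac{1.21}8-\frac1{12}\ge\frac12 .$$

**Finding all indices.** Proceed in stages $\nu=0,\dots,\lfloor\log k\rfloor$. Put $k_\nu=2^{-\nu}k$, and let $J$ be the largest integer with $3^J\le\sqrt{n/k_\nu}$. A *trial* prepares $H_J|\Phi_J\rangle$ from fresh entanglement, measures the index, and checks it with a query.

While $k_\nu/2<\ell\le k_\nu$, we have $1/(3\sqrt2)\le3^Ja_0\le1$. A trial then finds a new index with probability at least $1/72$.

Stage $\nu$ consists of $\lceil600(k_\nu+\log n)\rceil$ trials. By the Chernoff bound, if it starts with $\ell\le k_\nu$, then it ends with $\ell\le k_\nu/2$ except with probability $1/n$. After the last stage, $\ell=0$ with probability $1-o(1)$. The schedule of messages is fixed in advance, and the total communication is
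$$O\Big(\sum_\nu(k_\nu+\log n)\sqrt{n/k_\nu}\,\log|A|\Big)=O\big((\sqrt{nk}+\sqrt n\log n)\log|A|\big).$$
Dividing by $n$ gives the rate $O(\sqrt\epsilon\log|A|)$. ∎
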